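# Sharp Consistency Thresholds for Kernel Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel belief propagation was designed to take inference on trees beyond Gaussian models. We ask whether it is correct on Gaussian models themselves. On a jointly Gaussian star with three or more leaves, the algorithm with a Gaussian kernel is consistent if and only if the edge correlation is at most an explicit critical value. For three leaves this value lies between 0.707 and 0.715, whatever the bandwidth. Above it, the estimated belief diverges and becomes orthogonal to the true one. We also give a sharp smoothness threshold for models on spheres, and prove that the algorithm is consistent for all bounded models on a rooted tree exactly when no node has three or more children.

## 1 Introduction

Belief propagation has closed-form updates when the variables are discrete or jointly Gaussian. Song, Gretton & Guestrin (2010) removed this restriction by representing messages in a reproducing kernel Hilbert space (RKHS) and learning the updates from samples of adjacent pairs. They proved that the resulting algorithm, *kernel belief propagation* (kernel BP), converges to the true beliefs if certain products of covariance operators and their inverse powers are Hilbert–Schmidt.

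With the Gaussian kernel used in their experiments, this hypothesis excludes every model that has a density on Euclidean space, including Gaussian models. It is tempting to regard the hypothesis as technical. Each update is a kernel ridge regression, and ridge regression is consistent without smoothness assumptions. One might therefore expect kernel BP to converge anyway, only more slowly.

We show that it need not converge. Our main result is an exact phase transition on the Gaussian star (Theorem 1). Beyond the critical correlation, the mass of the estimated belief escapes to infinity, and no normalization repairs it. Failure also occurs on compact domains, where it is governed by smoothness (Theorem 2). Finally, we identify the trees on which the algorithm is consistent for all bounded models (Theorem 3).

All three results have the same cause. Ridge regression controls a message in $L^2$. That suffices to integrate a product of two messages, but a product of $d$ messages calls for control in $L^d$.

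## 2 Inference on trees

### 2.1 Tree graphical models

Let $(X_s)$ be Markov on a finite tree with root $r$, with standard Borel state spaces and marginals $\mathbb P_s$. In an edge $(s,t)$, the node $s$ is the parent. Norms $\|\cdot\|_p$ refer to the relevant marginal. Write
$$T_{st}f=\mathbb E[f(X_t)\mid X_s=\cdot\,],\qquad R_{st}=\frac{d\mathbb P_{st}}{d(\mathbb P_s\otimes\mathbb P_t)}.$$
We assume that $R_{st}$ exists and is square integrable whenever $t$ is a leaf. The model is *bounded* if $R_{st}$ exists and is bounded on every edge.

Each node has a fixed measurable kernel with $k(x,x)\le1$ and feature map $\varphi$. Its RKHS $\mathcal F_s$ is separable and dense in $L^2(\mathbb P_s)$. The Gaussian kernel $\exp(-\sigma\|x-x'\|^2)$ always qualifies. Put $\iota f=\mathbb E[f(X_s)\varphi(X_s)]$.

The evidence $(y_t)$ consists of the leaf values in one draw from the model. The exact messages and the root belief are
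$$m_{ts}=\begin{cases}R_{st}(\cdot,y_t)&t\text{ a leaf},\\ T_{st}M_t&\text{otherwise},\end{cases}\qquad M_t=\prod_{u\text{ child of }t}m_{ut},\qquad B=\iota M_r .$$
Thus $B$ is a positive multiple of the mean embedding of the posterior of $X_r$.

### 2.2 Kernel belief propagation

We observe $n$ pairs $(x_s^i,x_t^i)$ from each edge and $n$ points $x_r^i$ from the root. These draws are independent of one another and of the evidence. Let $C_{st}=\mathbb E[\varphi(X_s)\otimes\varphi(X_t)]$, and let $\hat C_{ss},\hat C_{st},\hat C_{tt}$ be the empirical operators from the sample of edge $(s,t)$. In operator form, the algorithm of Song et al. (2010) is
$$\begin{aligned}
\hat m_{ts}&=(\hat C_{ss}+\lambda)^{-1}\hat C_{st}(\hat C_{tt}+\lambda)^{-1}\varphi(y_t)&&(t\text{ a leaf}),\\
\hat m_{ts}&=(\hat C_{ss}+\lambda)^{-1}\tfrac1n\textstyle\sum_i\hat M_t(x_t^i)\varphi(x_s^i)&&(t\text{ internal}),\\
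\hat B&=\tfrac1n\textstyle\sum_i\hat M_r(x_r^i)\varphi(x_r^i),
\end{aligned}$$
where $\hat M_t=\prod_u\hat m_{ut}$. A schedule $\lambda=\lambda_n$ is *admissible* if $\lambda\to0$ and $n\lambda^4\to\infty$, which is their condition.

Kernel BP is *consistent* if $\|\hat B-B\|_{\mathcal F}\to0$ in probability. It *fails* if there are no scalars $c_n$, even random ones, such that $c_n\hat B\to B$ in probability.

The algorithm has been extended to loopy graphs (Song et al., 2011). Its consistency theorem, like those for kernel Bayes' rule (Fukumizu et al., 2013), rests on range conditions. The conditions of Song et al. (2010) give $R_{st}(x,y)=\langle\varphi(x),A\varphi(y)\rangle$ with $A$ bounded. Averaging over $y$ then produces an element of $\mathcal F_s$ equal to 1 almost surely. For the Gaussian kernel this is impossible if $\mathbb P_s$ has a Lebesgue density, since the elements of $\mathcal F_s$ are analytic and vanish at infinity. The difficulty with constants is noted by Fukumizu et al. (2013); see also Klebanov et al. (2020).

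More is known about a single conditional embedding. It is a regression estimator (Grünewälder et al., 2012), it is universally consistent in $L^2$ (Park & Muandet, 2020), and it has optimal rates under weaker source conditions (Li et al., 2022). Without a source condition, these results do not control a product of three messages. We know of no earlier proof that kernel BP can be inconsistent.

## 3 Messages as ridge regressions

Let $S_\lambda=(C_{ss}+\lambda)^{-1}\iota$ be the population ridge smoother. If the kernel has eigenvalues $\mu_j$ in $L^2(\mathbb P_s)$, then $S_\lambda$ multiplies the $j$th eigenfunction by
$$w_j=\mu_j/(\mu_j+\lambda).$$
It is a contraction on $L^2$ and tends strongly to the identity. Up to sampling error, an internal update is $S_\lambda T_{st}\hat M_t$, and a leaf message is
$$m^\lambda_{ts}=\big((S_\lambda\otimes S_\lambda)R_{st}\big)(\cdot,y_t).\tag{1}$$

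The eigenvalues of a Gaussian kernel decay so quickly that $S_\lambda$ resembles a sharp spectral cutoff. Such cutoffs are known to behave badly in $L^p$ for $p\ne2$, both for Hermite polynomials (Pollard, 1948) and for spherical harmonics (Bonami & Clerc, 1973). Hou & Li (2026) give related obstructions for the ridge bias over Hölder classes. To reach a conclusion about beliefs, we must also show that the blow-up survives the second smoothing in (1), and that it does not cancel in a product of signed messages.

## 4 Gaussian stars

The *Gaussian star* has root $X\sim\mathcal N(0,1)$ and $d$ leaves $Y_t=\rho X+\sqrt{1-\rho^2}\,Z_t$. Here $0<\rho<1$, and the $Z_t$ are standard normal variables independent of each other and of $X$. Every node uses the kernel $\exp(-\sigma(x-x')^2)$. Define
$$\rho_c=\frac{2+\Delta}{2d-2+\Delta},\qquad \Delta=\sqrt{d^2-\frac{(d-2)^2}{1+8\sigma}}.$$
We write $\asymp_p$ when a ratio and its reciprocal are both bounded in probability. All proofs are in the supplement.

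**Theorem 1** *Let $d\ge3$. Take any admissible schedule with $n\lambda^{d/2}\to\infty$, a condition that is automatic for $d\le8$.*

*(a) If $\rho\le\rho_c$, kernel BP is consistent on the Gaussian star.*

*(b) If $\rho>\rho_c$, it fails. More precisely, with the exponent $b>0$ given in (2),*
$$\|\hat B\|_{\mathcal F}\asymp_p\left(\frac{\lambda^{-b}}{\log(1/\lambda)}\right)^{d},\qquad \frac{\langle\hat B,B\rangle_{\mathcal F}}{\|\hat B\|_{\mathcal F}\|B\|_{\mathcal F}}\to0\quad\text{in probability.}$$

The proof shows that in case (b) the belief is dominated by at most two signed Gaussian bumps. They lie at distance of order $\sqrt{\log(1/\lambda)}$ from the origin, at locations that do not depend on the evidence.

Table 1: The critical correlation $\rho_c$.

| leaves | $\sigma\to0$ | $\sigma=1$ | $\sigma\to\infty$ |
|---|---|---|---|
| 3 | 0.7071 | 0.7135 | 0.7143 |
| 4 | 0.5774 | 0.5977 | 0.6000 |
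| 8 | 0.3780 | 0.4482 | 0.4545 |

As $\sigma$ grows, $\rho_c$ increases from $1/\sqrt{d-1}$ to $(d+2)/(3d-2)$. The lower limit is Nelson's (1973) threshold for hypercontractivity from $L^2$ to $L^d$. The upper limit shows that three leaves with $\rho\ge5/7$ defeat every fixed bandwidth and every admissible schedule.

## 5 Compact domains

Unbounded tails are not the only cause of failure. On the sphere $\mathbb S^D$, let $E_N(f)$ be the uniform distance from $f$ to the polynomials of degree at most $N$. Let $C^\alpha$ be the space with norm $\|f\|_\infty+\sup_NN^\alpha E_N(f)$, which for $0<\alpha<1$ is the usual Hölder space.

In an *$\alpha$-smooth spherical model*, the hidden variables are uniform on $\mathbb S^D$, the leaves take finitely many values, and $R_{st}(\cdot,x_t)$ is bounded in $C^\alpha$ uniformly in $x_t$. The hidden nodes use the Gaussian kernel of $\mathbb R^{D+1}$.

**Theorem 2** *Fix an admissible schedule, let $D\ge2$ and $d\ge3$, and put*
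$$\delta=\max\Big\{0,\ \frac{D-1}2-\frac Dd\Big\}.$$

*(a) If $\alpha>\delta$ and $(D,d)\notin\{(3,3),(4,3)\}$, kernel BP is consistent for every $\alpha$-smooth spherical model in which each node has at most $d$ children.*

*(b) If $0<\alpha<\delta$, it fails for some $\alpha$-smooth spherical model on the star with $d$ binary leaves.*

The number $\delta$ is the Bochner–Riesz index of $L^d$. Part (a) uses a theorem of Sogge (1986) whose range omits the two excluded pairs, and we leave those cases of (a) open. In part (b), the belief concentrates on two antipodal points along a subsequence. This is the focusing effect known from Fourier inversion (Pinsky, 1994).

## 6 General trees

**Theorem 3** *Fix a rooted tree and an admissible schedule.*

*(a) If every node has at most two children, kernel BP is consistent for every bounded model and all kernels as in Section 2.1.*

*(b) Otherwise, there is a bounded model on this tree, with compact state spaces and continuous density ratios, for which kernel BP with Gaussian kernels fails.*

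For example, filtering in a hidden Markov model multiplies two messages at each state, so its tree falls under (a). Smoothing at an interior time multiplies three, so its tree falls under (b).

**Clipping:** The failure can be removed by clipping, a standard device in regression (Steinwart & Christmann, 2008). Let $\hat B^L$ and $B^L$ be the estimated and exact beliefs when every message is clipped to $[0,L]$ before use. This adds almost no cost, since the algorithm evaluates messages only at training points.

**Proposition 4** *For every model and admissible schedule, $\hat B^L\to B^L$ in probability for each $L$, and $B^L\to B$ almost surely as $L\to\infty$. For a bounded model, $B^L=B$ for all large $L$. On every Gaussian star, the choice $L=\log(1/\lambda)$ is consistent.*

## 7 Conclusion

The range conditions in the analysis of kernel BP can be replaced by boundedness of the density ratios exactly when no node multiplies three messages. With three or more, even a Gaussian model can defeat the algorithm, at a correlation that we have determined exactly. The results are asymptotic and concern fixed kernels and admissible schedules. They do not cover shrinking bandwidths or faster decay of $\lambda$, and they do not say at what sample size the divergence becomes visible.

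---

# Supplement

The positive constants $c,C$ may change from line to line. They do not depend on $n$, $\lambda$ or summation indices.

## A Preliminary results

Let $\Gamma=\max\{1,\max_s\|S_\lambda\|_{L^2\to L^\infty}\}$. Since $\|f\|_\infty\le\|f\|_{\mathcal F}$ and $\iota\iota^*=C_{ss}$, we have $\Gamma\le\lambda^{-1/2}$ for $\lambda\le1$.

**Lemma 5** *At a leaf, $\|m^\lambda_{ts}\|_\infty=O_p(\Gamma)$. The sampling errors at a leaf, at an internal node and at the root are, respectively,*
$$\begin{aligned}
\|\hat m_{ts}-m^\lambda_{ts}\|_\infty&=O_p(\lambda^{-2}n^{-1/2}),\\
\|\hat m_{ts}-S_\lambda T_{st}\hat M_t\|_\infty&=O_p(\lambda^{-1}n^{-1/2})\,\|\hat M_t\|_2,\\
\|\hat B-\iota\hat M_r\|_{\mathcal F}&=O_p(n^{-1/2})\,\|\hat M_r\|_2 .
\end{aligned}$$

**Proof** The function $((I\otimes S_\lambda)R_{st})(\cdot,y_t)$ has expected squared $L^2$ norm at most $\|R_{st}\|_2^2$. This gives the first claim.

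The leaf error is bounded as in Song et al. (2010). Put $G_s=(C_{ss}+\lambda)^{-1}$ and $A=G_sC_{st}G_t$, so that $m^\lambda_{ts}=A\varphi(y_t)$. Then
$$\hat A-A=\hat A(C_{tt}-\hat C_{tt})G_t+\hat G_s(\hat C_{st}-C_{st})G_t+\hat G_s(C_{ss}-\hat C_{ss})A .$$
By Cauchy–Schwarz, $\|A\|,\|\hat A\|\le1/\lambda$. Each covariance error is $O_p(n^{-1/2})$.

At an internal node, condition on $\hat M_t$ and put $f=S_\lambda T_{st}\hat M_t$. Then
$$(\hat C_{ss}+\lambda)(\hat m_{ts}-f)=\tfrac1n\textstyle\sum_i\big(\hat M_t(x^i_t)-f(x^i_s)\big)\varphi(x^i_s)-\lambda f .$$
The right side is centered, with second moment at most $\mathbb E(\hat M_t(X_t)-f(X_s))^2/n$. This is at most $\|\hat M_t\|_2^2/n$, because $f$ minimizes the population ridge objective. The root bound follows from the variance of an empirical mean. ■

**Lemma 6** *Let the schedule be admissible and let each node have at most $d\ge2$ children. Suppose that:*

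1. *at every leaf, $\|m^\lambda_{ts}-m_{ts}\|_d=o_p(1)$;*
2. *on every other edge, $R_{st}$ is bounded and $\|S_\lambda T_{st}f-T_{st}f\|_d\to0$ for all $f\in L^1$;*
3. *$n\lambda^2\Gamma^{-d}\to\infty$, or the tree is a star rooted at its center and $n\Gamma^{-d}\to\infty$.*

*Then kernel BP is consistent.*

**Proof** We show by induction from the leaves that $\|\hat m_{ts}-m_{ts}\|_d=o_p(1)$ and $\|\hat m_{ts}\|_\infty=O_p(\Gamma)$. At a leaf, use condition 1 and Lemma 5.

If the claims hold for the children of $t$, Hölder's inequality gives $\|\hat M_t-M_t\|_1=o_p(1)$. Hence
$$\|\hat M_t\|_2^2\le\|\hat M_t\|_1\|\hat M_t\|_\infty=O_p(\Gamma^d).$$
By condition 3 and Lemma 5, the sampling error at $t$ is $o_p(1)$. If $t=r$, we are done, since $\iota:L^1\to\mathcal F$ is a contraction.

Otherwise, condition 2 and the Banach–Steinhaus theorem bound the operators $S_{\lambda_n}T_{st}:L^1\to L^d$ uniformly. Thus $S_\lambda T_{st}\hat M_t\to T_{st}M_t$ in $L^d$, in probability. Also $\|S_\lambda T_{st}\hat M_t\|_\infty\le\Gamma\|R_{st}\|_\infty\|\hat M_t\|_1=O_p(\Gamma)$. ■

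## B Proof of Theorem 1

**Part 1: parameters.** Put $\chi(x)=(1-x)/(1+x)$, and let
$$\kappa=(1+8\sigma)^{-1/2},\qquad\theta=\chi(\rho),\qquad\eta=\kappa(1-2/d)=\tanh\tau,$$
$$q=\chi(\kappa),\quad a=\chi(\kappa\theta),\quad a'=\chi(\kappa/\theta),\quad\Lambda=ae^\tau,\quad b=\frac{\log\Lambda}{\log(1/q)}.\tag{2}$$
The function $\chi$ is decreasing, $\chi(1/x)=-\chi(x)$, and $e^{-2\tau}=\chi(\eta)$. Therefore
$$0<q<a<1,\qquad|a'|<a,\qquad qe^{2\tau}<1.\tag{3}$$
Since $a^2=\chi\big(2\kappa\theta/(1+\kappa^2\theta^2)\big)$,
$$\Lambda>1\iff\frac{2\theta}{1+\kappa^2\theta^2}<1-\frac2d\iff\theta<\frac{d-2}{d+\Delta}\iff\rho>\rho_c .$$

Divide all variables by $\sqrt{2\kappa}$, and write $U,V$ for the rescaled root and leaf. Both have density $\gamma(u)=\sqrt{\kappa/\pi}\,e^{-\kappa u^2}$. Let $\bar H_j=H_j/\sqrt{2^jj!}$, where $H_j$ is the Hermite polynomial. Mehler's formula states that, for $0<x<1$,
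$$\sum_jx^j\bar H_j(u)\bar H_j(v)=(1-x^2)^{-1/2}\exp\frac{2xuv-x^2(u^2+v^2)}{1-x^2}.\tag{4}$$
Taking $x=q$ gives the known eigenvalues and orthonormal eigenbasis of the kernel (Zhu et al., 1998):
$$\mu_j=(1-q)q^j,\qquad e_j(u)=\kappa^{-1/4}e^{-(1-\kappa)u^2/2}\bar H_j(u).$$

**Part 2: eigenfunctions.** We use two asymptotic formulas from Szegő (1975, §8.22). First, locally uniformly in $v$ and with $c(v)>0$,
$$e_k(v)=c(v)\,k^{-1/4}\big[\cos(\sqrt{2k+1}\,v-k\pi/2)+o(1)\big].\tag{5}$$
Second, for $u=\sqrt{2j+1}\cosh\phi$, uniformly for $\phi$ in compact subsets of $(0,\infty)$,
$$e^{-u^2/2}\bar H_j(u)=(c+o(1))\,j^{-1/4}(\sinh\phi)^{-1/2}e^{(j+\frac12)(\phi-\sinh\phi\cosh\phi)}.\tag{6}$$

Put $\psi_j=e^{-j\tau}\gamma^{1/d}e_j$ and $u_j=\sqrt{2j+1}\cosh\tau$. We claim that, for a Gaussian function $G(u)=c\exp(-u^2/\sinh2\tau)$,
$$j^{1/4}\psi_j=G(\cdot-u_j)+(-1)^jG(\cdot+u_j)+o(1)\quad\text{in }L^d(\mathbb R).\tag{7}$$
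This is a variant of the $L^p$ asymptotics of Hermite polynomials (Larsson-Cohn, 2002). By parity it suffices to consider $u\ge0$. By (6),
$$j^{1/4}\psi_j(u)=(c+o(1))(\sinh\phi)^{-1/2}e^{(j+\frac12)F(\phi)},\qquad F(\phi)=\phi-\tau-\sinh\phi\cosh\phi+\eta\cosh^2\phi .$$
Here $F(\tau)=F'(\tau)=0$ and $F''(\tau)=-2\eta$. Taylor expansion gives $j^{1/4}\psi_j(u)=(1+o(1))G(u-u_j)$ uniformly for $|u-u_j|\le j^{1/8}$.

For the remaining $u$, keep one term of (4) with $v=u$ and $x=e^{-2\tau'}$. For $\tau'$ near $\tau$, this yields
$$|\psi_j(u)|\le C\exp\big(j(\tau'-\tau)-(\tanh\tau'-\tanh\tau)u^2/2\big).$$
Choose $\tau'=\tau+j^{-1/2}\operatorname{sign}(u-u_j)$. With either sign, the exponent evaluated at $u_j$ is $O(1)$. Hence $|\psi_j(u)|\le Ce^{-c|u-u_j|}$ for large $j$, and (7) follows. In particular, $\|e_j\|_d\le Ce^{j\tau}$.

**Part 3: coefficients.** Let $c_{jk}=\mathbb E[e_j(U)e_k(V)]$ and $b_j(v)=\mathbb E[e_j(U)\mid V=v]$. The Hermite generating function gives
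$$g(u,z):=\sum_j\frac{e_j(u)z^j}{\sqrt{j!}}=\kappa^{-1/4}\exp\big(-(1-\kappa)u^2/2+\sqrt2uz-z^2/2\big).$$
Averaging $g(\cdot,z)$ against a Gaussian law of variance $1/(\kappa+\beta)$ gives a positive multiple of $\exp(\chi(\beta)z^2/2+\ell z)$, where $\ell=0$ if the law is centered.

The product $g(u,z)g(v,z')$ is invariant under simultaneous rotation of $(u,v)$ and $(z,z')$. The variables $(U\pm V)/\sqrt2$ are independent, with $\beta=\kappa\theta^{\pm1}$. Writing $z_\pm=(z\pm z')/\sqrt2$, we obtain
$$\sum_{j,k}\frac{c_{jk}z^jz'^k}{\sqrt{j!k!}}=c_{00}\,e^{(az_+^2+a'z_-^2)/2}=c_{00}\exp\Big(\frac{a+a'}4(z^2+z'^2)+\frac{a-a'}2zz'\Big).\tag{8}$$
So $c_{jk}=0$ unless $j\equiv k\pmod2$. The inner product that makes the monomials $z^jz'^k/\sqrt{j!k!}$ orthonormal is rotation invariant. Hence
$$\sum_{j+k=2p}c_{jk}^2=c_{00}^2\,4^{-p}\sum_{i=0}^p\binom{2p-2i}{p-i}\binom{2i}ia^{2p-2i}a'^{2i}\le c_{00}^2a^{2p},$$
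which gives
$$|c_{jk}|\le Ca^{(j+k)/2}.\tag{9}$$

For a sharper estimate near an integer $N$, take independent Poisson variables $Z_1,Z_2,Z_3$. Give the first two mean $N(a+a')/(4a)$ and the third mean $N(a-a')/(2a)$. These means are positive by (3). Let $(J,K)=(2Z_1+Z_3,\,2Z_2+Z_3)$, and let $\pi_N$ be the Poisson$(N)$ mass function. Scaling $z,z'$ by $\sqrt{N/a}$ in (8) shows that
$$c_{jk}=c_{00}\,a^{(j+k)/2}\,\frac{\Pr(J=j,K=k)}{\sqrt{\pi_N(j)\pi_N(k)}}.$$
The vector $(J,K)$ is a sum of $N$ i.i.d. vectors with mean $(1,1)$. Their support contains $0$ and generates the lattice $\{j\equiv k\}$. The local central limit theorem therefore gives
$$c_{jk}=(c+o(1))\,N^{-1/2}a^{(j+k)/2},\tag{10}$$
uniformly for $j\equiv k$ with $|j-N|,|k-N|\le\log^2N$.

The conditional law of $U$ given $V=v$ has $\beta=\beta_0:=\kappa(\theta+1/\theta)/2$. Cauchy's estimate on circles of radius proportional to $\sqrt j$ gives $\limsup_j|b_j(v)|^{1/j}\le|\chi(\beta_0)|^{1/2}$. If $\beta_0\le1$, then $|\chi(\beta_0)|\le q$, because $\beta_0\ge\kappa$. If $\beta_0>1$, then $|\chi(\beta_0)|=\chi(1/\beta_0)<a^2$, because $1/\beta_0>2\kappa\theta/(1+\kappa^2\theta^2)$. In both cases, using (3),
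$$\limsup_j\big(|b_j(v)|\,\|e_j\|_d\big)^{1/j}<\max\{1,\Lambda\}.\tag{11}$$

**Part 4: one message.** Fix the evidence value $v$, and let constants depend on it. Define $N$ and $\xi\in(q,1]$ by $\lambda=\xi\mu_N$, so that
$$w_{N+h}=\frac1{1+\xi q^{-h}},\qquad1-w_{N+l}=\frac1{1+q^l/\xi}.$$
The exact message is $m=\sum_jb_j(v)e_j$. By (5) and (9), the expansion $b_j(v)=\sum_kc_{jk}e_k(v)$ converges locally uniformly. Thus (1) becomes $m^\lambda=F_1-F_2$, where
$$F_1=\sum_jw_jb_j(v)e_j,\qquad F_2=\sum_{j,k}w_j(1-w_k)c_{jk}e_k(v)e_j .$$

If $\Lambda\le1$, then (11) and dominated convergence give $\|F_1-m\|_d\to0$. If $\Lambda>1$, then (11) and $q\Lambda<1$ give $\|F_1\|_d=O(\Lambda_1^N)$ for some $\Lambda_1<\Lambda$.

For $F_2$, put $\zeta=\sqrt a\,e^\tau$, so that $\Lambda=\zeta\sqrt a$. If $\zeta\le1$, then $\Lambda<1$ and
$$\|F_2\|_d\le C\sum_jw_j\sum_k(1-w_k)a^{k/2}\le CNa^{N/2}\to0 .$$

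Now let $\zeta>1$. By (9), the term of $F_2$ with $j=N+h$ and $k=N+l$ has $L^d$ norm at most
$$C\Lambda^N\cdot\zeta^h\min\{1,q^h\}\cdot a^{l/2}\min\{1,q^{-l}\}.$$
Since $1<\zeta<1/q$ and $q<\sqrt a<1$, this decays geometrically in $|h|$ and $|l|$. The terms with $\max\{|h|,|l|\}>\log^2N$ therefore contribute $o(\Lambda^N/N)$.

In the other terms, substitute (5), (7) and (10), noting that $u_j-u_N\to0$ and $\sqrt{2k+1}-\sqrt{2N}\to0$ uniformly. With $G_\pm=G(\cdot\mp u_N)$, we obtain
$$N\Lambda^{-N}\gamma^{1/d}F_2=c(v)\big[W_+(v)G_++W_-(v)G_-\big]+o(1)\quad\text{in }L^d(\mathbb R),\tag{12}$$
where
$$W_\pm(v)=P_0Q_0\cos(\sqrt{2N}v)\pm P_1Q_1\sin(\sqrt{2N}v).$$
The real numbers $P_0,P_1,Q_0,Q_1$ are defined by
$$P_\epsilon=\sum_{h\in\mathbb Z:\ N+h\equiv\epsilon\ (2)}\frac{\zeta^h}{1+\xi q^{-h}},\qquad Q_0+\mathrm iQ_1=\mathrm i^N\sum_{l\in\mathbb Z}\frac{(\mathrm i\sqrt a)^l}{1+q^l/\xi}.$$
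All four are bounded, so $\|F_2\|_d=O(\Lambda^N/N)$.

We have now shown that $\|m^\lambda-m\|_d\to0$ for every $v$ whenever $\Lambda\le1$. Lemma 6 proves part (a).

**Part 5: absence of cancellation.** Let $\Lambda>1$, so that $\zeta>1$. The numbers $P_0,P_1$ are bounded away from zero, as one sees by keeping the term with $h\in\{0,1\}$. For $Q_0,Q_1$ we use a special case of Ramanujan's ${}_1\psi_1$ sum (Gasper & Rahman, 2004, §5.2). With $(x)_\infty=\prod_{i\ge0}(1-xq^i)$,
$$\sum_{l\in\mathbb Z}\frac{z^l}{1-xq^l}=\frac{(q)_\infty^2\,(xz)_\infty\,(q/(xz))_\infty}{(x)_\infty(q/x)_\infty(z)_\infty(q/z)_\infty}\qquad(q<|z|<1,\ x<0).$$
Take $x=-1/\xi$ and $z=\mathrm i\sqrt a$. Then $xz$ is purely imaginary, so every factor of $(xz)_\infty(q/(xz))_\infty$ has modulus at least 1. The denominator is bounded for $\xi\in[q,1]$. Hence $Q_0^2+Q_1^2\ge c$.

Thus $W_+$ is a sinusoid of frequency $\sqrt{2N}$ whose amplitude is bounded below. Since $V$ has a bounded unimodal density, $\Pr(|W_+(V)|\le\varepsilon)\le C\varepsilon$ uniformly in $N\geq1$ and $\xi$.

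Put $\varepsilon_N=N\Lambda^{-N}$. After multiplication by $\varepsilon_N$, both $F_1$ and the leaf sampling error vanish in $L^d$. Multiply (12) over the $d$ leaves. Mixed products of $G_+$ and $G_-$ vanish in $L^1$, so Hölder's inequality gives
$$\varepsilon_N^d\,\gamma\hat M_r=\omega_+G_+^d+\omega_-G_-^d+o_p(1)\quad\text{in }L^1(\mathbb R),$$
where $\omega_\pm=(-1)^d\prod_tc(v_t)W_\pm(v_t)$. Here $\omega_\pm=O_p(1)$, and a union bound over the leaves gives $1/\omega_+=O_p(1)$.

Moreover, $\|\hat M_r\|_2^2\le\|\hat M_r\|_1\|\hat M_r\|_\infty=O_p(\varepsilon_N^{-d}\lambda^{-d/2})$. Lemma 5 now yields
$$\varepsilon_N^d\hat B=\omega_+g_++\omega_-g_-+o_p(1),\qquad g_\pm=\int\varphi(u)G_\pm(u)^d\,du .$$
By translation invariance, $\|g_\pm\|_{\mathcal F}$ is a positive constant. Since $u_N\to\infty$, we have $\langle g_+,g_-\rangle\to0$. Also $g_\pm\to0$ pointwise, and hence weakly in $\mathcal F$.

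It follows that $\|\hat B\|\asymp_p\varepsilon_N^{-d}$ and $\langle\hat B,B\rangle/\|\hat B\|\to0$ in probability. Finally, $\Lambda^N\asymp\lambda^{-b}$ and $N\asymp\log(1/\lambda)$, which proves part (b). ■

## C Proof of Theorem 2

Put $\nu=(D-1)/2$. By the Funk–Hecke formula, the kernel acts on spherical harmonics of degree $k$ by $\mu_k=cI_{k+\nu}(2\sigma)$, where $I$ is the modified Bessel function. These eigenvalues are positive and decreasing, with $\mu_{k+1}/\mu_k\to0$. Their multiplicities satisfy $h_k\sim ck^{2\nu}$. Since $w_k\le(\mu_k/\lambda)^{1/d}$, the addition formula gives
$$\|S_\lambda\|_{L^2\to L^\infty}^2=\sum_kw_k^2h_k=O(\lambda^{-2/d}).$$
On a finite state space, $S_\lambda\to I$ in every operator norm. Consequently
$$\Gamma^d=O(1/\lambda).\tag{13}$$

**Part (a).** Let $\Pi_N$ be the projection onto degrees at most $N$, and let $\Sigma_N^\beta$ be the Cesàro means of order $\beta$ of these projections. Sogge (1986) proved that $\sup_N\|\Sigma_N^\beta\|_{L^d\to L^d}<\infty$ for $\beta>\delta$, provided that $D=2$ or $\frac12-\frac1d\ge\frac1{D+1}$. This covers the pairs $(D,d)$ in the statement.

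Fix $\beta\in(\delta,\alpha)$ and write $A_j^\beta=\binom{j+\beta}j$. The standard inversion formula is
$$\Pi_N=\sum_{j\le N}A_{N-j}^{-\beta-1}A_j^\beta\,\Sigma_j^\beta .$$
Since $\sum_j|A_j^{-\beta-1}|<\infty$, it gives $\|\Pi_N\|_{L^d\to L^d}\le CN^\beta$. For $f\in C^\alpha$, therefore, $\|\Pi_Nf-f\|_d\le CN^\beta E_N(f)\to0$.

Next, $S_\lambda=\sum_N(w_N-w_{N+1})\Pi_N$. The weights are nonnegative, each tends to 0, and their sum tends to 1. Hence $S_\lambda f\to f$ in $L^d$ for all $f\in C^\alpha$.

This gives condition 1 of Lemma 6, because the leaves are finite-valued. It gives condition 2, because $T_{st}$ maps $L^1$ into $C^\alpha$ by Minkowski's inequality. Condition 3 follows from (13).

**Part (b).** Fix a pole $e$. Write $\mathbb P$ for the uniform law and $\mathsf D_x$ for the point mass at $x$.

**Lemma 7** *Let $0<\alpha<\delta$ and $\varepsilon>0$. There are a mean-zero $f\in C^\alpha$ with $\|f\|_\infty\le\varepsilon$, a sign $\varsigma$, and a subsequence of the schedule along which*
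$$a_n:=\|S_\lambda f\|_d\to\infty,\qquad a_n^{-d}(S_\lambda f)^d\,d\mathbb P\to c\,(\mathsf D_e+\varsigma\mathsf D_{-e})\quad\text{weakly}.$$

**Proof** Let $p_N^\nu$ be the orthonormal polynomials for the weight $(1-x^2)^{\nu-1/2}$ on $[-1,1]$, normalized to a probability measure. We use the following classical facts (Szegő, 1975, §§4.7, 7.32, 8.1).

- For every fixed $\nu>0$, the leading coefficient is $(c+o(1))2^N$.
- For every fixed $\nu>0$, $|p_N^\nu(\cos\vartheta)|\le C\min\{N^\nu,\sin^{-\nu}\vartheta\}$.
- For $\nu=(D-1)/2$, we have $N^{-\nu}p_N^\nu(\cos(|x|/N))\to c\,\Phi(x)$ for $x\in\mathbb R^D$. Here $\Phi$ is the characteristic function of a uniform unit vector in $\mathbb R^D$.

Let $z_N=p_N^\nu(\langle e,\cdot\rangle)$ be the unit zonal harmonic. Since $\delta>0$, we have $d\nu>D$. Rescaling by $N$ at each pole and applying dominated convergence gives $\|z_N\|_d\sim cN^\delta$ and
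$$N^{-d\delta}z_N^d\,d\mathbb P-c\Big(\int_{\mathbb R^D}\Phi^d\Big)\big(\mathsf D_e+(-1)^{Nd}\mathsf D_{-e}\big)\to0\quad\text{weakly}.\tag{14}$$
The integral is positive even for odd $d$. Indeed, it is $(2\pi)^D$ times the continuous density at 0 of a sum of $d$ independent uniform unit vectors. The first $d-2$ vectors sum to a point of norm in $(\frac12,\frac32)$ with positive probability. The sum of the last two has a density bounded below on $\frac14\le|x|\le\frac74$.

Fix an integer $J\ge\nu$ and put $f_N=(1-x^2)^Jp_N^{\nu+J}(x)$, where $x=\langle e,\cdot\rangle$. Then $\|f_N\|_\infty\le C$, and so $\|f_N\|_{C^\alpha}\le CN^\alpha$.

By orthogonality and parity, $f_N$ is a combination of $z_N,z_{N+2},\dots,z_{N+2J}$, with bounded coefficients. The coefficient of $z_N$ is a constant times the ratio of the leading coefficients of $p_N^\nu$ and $p_N^{\nu+J}$. It therefore has a positive limit.

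For small $\lambda$, choose $N=N(\lambda)$ with $\sqrt{\mu_{N+1}\mu_{N+2}}<\lambda\le\sqrt{\mu_N\mu_{N+1}}$. Then $w_N\to1$ and $w_{N+2}\to0$, so
$$S_\lambda f_N=cz_N+o(N^\delta)\quad\text{in }L^d .$$

Set $f=c_0\sum_{i\geq1}2^{-i}N_i^{-\alpha}f_{N_i}$, where $N_i=N(\lambda_{n_i})$ and $c_0>0$ is small enough that $\|f\|_\infty\le\varepsilon$. This function has mean zero and lies in $C^\alpha$. Choose the $n_i$ inductively so large that
$$2^{-i}N_i^{\delta-\alpha}\ge i\Big(1+\sum_{l<i}N_l^\delta\Big),\qquad N_i^\alpha\ge\max_{l<i}\Gamma(\lambda_{n_l}).$$
At $\lambda=\lambda_{n_i}$, the terms with $l<i$ contribute $O(\sum_{l<i}N_l^\delta)$ to $\|S_\lambda f\|_d$, and those with $l>i$ contribute $O(1)$. Both contributions are negligible compared with the $i$th term. Apply (14), and pass to a subsequence on which $N_i$ has fixed parity. ■

On the star, take uniform leaves in $\{\pm1\}$ and $R_{rt}(x,y)=1+yf(x)$, with $\varepsilon<1$. By Lemma 5, each incoming message satisfies, in the uniform norm,
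$$\hat m=\alpha_n+\beta_nS_\lambda f+o_p(1),\tag{15}$$
where the scalars $\alpha_n,\beta_n$ converge in probability and the limit of $\beta_n$ is nonzero.

Along the subsequence of Lemma 7, the measure $a_n^{-d}\hat M_r\,d\mathbb P$ thus tends to a nonzero multiple of $\mathsf D_e+\varsigma\mathsf D_{-e}$. The root sampling error is $o_p(1)$ by (13). Hence $a_n^{-d}\hat B$ tends in probability to a nonzero multiple of $\varphi(e)+\varsigma\varphi(-e)$.

All $\mu_k$ are positive, so the embedding is injective on finite signed measures. Since $B$ embeds a nonzero absolutely continuous measure, it is not parallel to this limit. Kernel BP therefore fails. ■

## D Proof of Theorem 3

**Part (a).** Apply Lemma 6 with $d=2$. At a leaf,
$$\mathbb E\|m^\lambda_{ts}-m_{ts}\|_2^2=\|(S_\lambda\otimes S_\lambda)R_{st}-R_{st}\|_2^2\to0.$$
Condition 2 holds because $T_{st}$ maps $L^1$ into $L^\infty\subset L^2$. Condition 3 holds because $n\lambda^2\Gamma^{-2}\ge n\lambda^3$.

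**Part (b).** Let $t$ have $d\ge3$ children. Make $X_t$ uniform on $\mathbb S^4$, for which $\delta\ge1/6$, and make all other variables uniform on $\{\pm1\}$. Take $f$ from Lemma 7, with $\varepsilon$ so small that $((1-\varepsilon)/(1+\varepsilon))^d>1/2$. Define the edges as follows.

- For each child $u$ of $t$, put $R_{tu}(x,y)=1+yf(x)$. All descendants of $u$ copy $X_u$.
- If $t$ has a parent $s$, put $R_{st}(z,x)=1+zh(x)$. Here $h$ is continuous with mean zero, $|h|\le1$, $h(e)=1$ and $h(-e)=0$. All variables on the path from $s$ to $r$ are equal.
- On every remaining edge, put $R=1$.

In a subtree of binary variables, the estimated messages converge uniformly to the exact ones. A child $u$ of $t$ that has $\ell\ge1$ leaves below it has $M_u=2^\ell\,\mathbf 1\{\cdot=y\}$, where $y$ is their common value. Every message into $t$ therefore has the form (15). If $t=r$, the argument of Section C applies unchanged.

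Otherwise, work along the subsequence of Lemma 7. The function $a_n^{-d}\hat m_{ts}(z)$ tends to a nonzero multiple of $1+z+\varsigma$. The same limit holds for $a_n^{-d}\hat M_r$. Indeed, the operators $S_\lambda T$ on the path to the root tend to the identity, the side messages tend to 1, and the sampling errors are $o_p(1)$ by Lemma 5 and (13).

The ratio of the limit's values at $z=-1$ and $z=1$ is either $1/3$ or $-1$. For the exact $M_r$, this ratio is at least $((1-\varepsilon)/(1+\varepsilon))^d>1/2$. Since $\varphi(1)$ and $\varphi(-1)$ are linearly independent, kernel BP fails. ■

## E Proof of Proposition 4

Clipping is 1-Lipschitz, products of uniformly bounded functions preserve $L^2$ convergence, and $S_\lambda$ and $T_{st}$ are $L^2$ contractions. Lemma 5, the strong convergence of $S_\lambda$, and induction from the leaves show that each clipped estimated message converges in $L^2$ to its clipped exact counterpart. Thus $\hat B^L\to B^L$ in probability.

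The clipped exact messages increase to the unclipped ones, and $M_r\in L^1$ almost surely. Hence $B^L\to B$. In a bounded model the exact messages are uniformly bounded, so $B^L=B$ for large $L$.

On a Gaussian star, use (9) and the bound $1-w_jw_k\le(\lambda/\mu_j)^\epsilon+(\lambda/\mu_k)^\epsilon$. For small $\epsilon>0$, they give
$$\mathbb E\|m^\lambda-m\|_2^2=\sum_{j,k}(1-w_jw_k)^2c_{jk}^2=O(\lambda^{2\epsilon}).$$
Each exact message $m$ is bounded. Once $L=\log(1/\lambda)$ exceeds $\|m\|_\infty$, the clipped estimate has $L^d$ error at most
$$\|\hat m-m^\lambda\|_\infty+\big(L^{d-2}\|m^\lambda-m\|_2^2\big)^{1/d}=o_p(1).$$
The root sampling error is $O_p(L^dn^{-1/2})=o_p(1)$, and Hölder's inequality completes the proof. ■
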